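\documentclass[11pt]{article}
\usepackage[left=2.0cm,top=2.5cm,right=2.0cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Generic Unions of Subspaces of Dimension at Most $cn$\\ Have Maximal Lifted Rank in Every Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the rank bound behind variety-based matrix completion can be improved. Ongie, Willett, Nowak and Balzano showed that data on $k$ affine subspaces of dimension $r$ in $\mathbb{R}^n$ has rank at most $k\binom{r+d}{d}$ after each point is mapped to its monomials of degree at most $d$. We prove that for generic subspaces with $r\le cn$, where $c>0$ is a very small absolute constant, the lifted union has rank exactly $\min\{k\binom{r+d}{d},\binom{n+d}{d}\}$, for every $k$ and every $d$. The subspaces may also have different dimensions. The formula fails at $r=n/2$, so the range is optimal up to the value of $c$. This proves the conjecture of Carlini, Catalisano and Geramita on Hilbert functions of generic linear spaces for all dimensions up to $cn$. For generic subspaces of arbitrary dimension we show that the rank is at least $1-1/e$ times the same minimum, and that this factor is best possible.
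\end{abstract}

\section{Introduction}
A matrix of full rank can often be completed from a subset of its entries when its columns satisfy polynomial equations. The approach of Ongie, Willett, Nowak and Balzano \cite{vmc} is to apply to each column the map $\phi_d:\mathbb{R}^n\to\mathbb{R}^N$, $N=\binom{n+d}{d}$, that lists all monomials of degree at most $d$, and to look for the completion of least rank in this feature space. Their predicted sampling rates are functions of the lifted rank, so any improved bound on that rank would improve the predictions.

The main example in \cite{vmc} is a union of affine subspaces $\mathcal{A}_1,\dots,\mathcal{A}_k\subset\mathbb{R}^n$. Let $r_i=\dim\mathcal{A}_i$ and $B_i=\binom{r_i+d}{d}$, and let $R$ be the dimension of the span of $\phi_d(\mathcal{A}_1\cup\dots\cup\mathcal{A}_k)$. This is the rank of $\phi_d(\bm X)$ whenever the columns of $\bm X$ lie on the union and include $B_i$ generic points of each $\mathcal{A}_i$. The argument of \cite[Prop.~2]{vmc} gives
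\begin{equation}\label{eq:upper}
R\le\min\{B_1+\dots+B_k,\;N\}.
\end{equation}
The authors report that their bound is empirically of the right order in $k$, $r$ and $d$, and they leave the exact rank open. The regime that matters for completion has $d$ small compared to $k$, and $r$ a fixed fraction of $n$.

Our contributions are as follows. We prove that \eqref{eq:upper} is an equality for generic subspaces with all $r_i\le cn$, where $c>0$ is an absolute constant (Theorem~\ref{thm:main}). There is no condition on $k$ or $d$. We prove that for generic subspaces of any dimensions, \eqref{eq:upper} loses at most a factor $1-1/e$ (Proposition~\ref{prop:order}). We then deduce the exact number of equations visible on $m$ observed coordinates when $r\le cm$, and a lower bound on the sampling rate of lifted rank minimization (Corollary~\ref{cor:samp}).

\subsection{Related Work}
The bound \eqref{eq:upper} and its variants underlie later work on nonlinear matrix completion \cite{ladmc,pmc,goyens}. In algebraic geometry, $R$ is the Hilbert function of a subspace arrangement. Hartshorne and Hirschowitz \cite{hh} proved equality in \eqref{eq:upper} for generic lines when $n\ge3$. Carlini, Catalisano and Geramita \cite{ccg} extended this to lines together with one plane ($n\ge4$), and conjectured equality for all generic linear spaces that are pairwise disjoint in projective space. For equal dimensions this is the range $r<n/2$. They treated degree two in \cite{ccg2}. Derksen \cite{derksen} determined the Hilbert function of transversal arrangements for $d\ge k$. Recent regularity bounds \cite{hht,tight} lower the degree from which it agrees with the Hilbert polynomial. These two papers describe the case of higher-dimensional subspaces as largely open.

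For equal dimensions, the stationarity lemma of Blomenhofer and Casarotti \cite{bc}, which builds on \cite{adlandsvik,nenashev}, gives equality when $k$ is at distance more than $B=\binom{r+d}{d}$ from $N/B$. If $d$ is fixed and $r$ is proportional to $n$, then $N/B$ stays bounded while $B$ grows, and the excluded interval contains the whole range of interest. Lemma~\ref{lem:slack} below adapts their argument to unequal pieces.

Our induction uses Hirschowitz's Horace method \cite{horace}. The collision of two pieces at a point in Section~\ref{sec:small} is the ``sundial'' of \cite{hh,ccg}. The aim of dividing one set of conditions between two subproblems comes from the differential Horace method \cite{ah}. The two new ingredients are a collision of $d+2$ subspaces that allows such a division in any proportion (Lemma~\ref{lem:split}), and a moment condition that lets the induction run through all degrees with only a bounded loss in $r/n$ (Section~\ref{sec:schedule}).

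\section{Variety Models}
\subsection{Toy example}
Take five generic lines in $\mathbb{R}^3$ and $d=3$. Each line spans $4$ dimensions of the $20$-dimensional feature space, so equality in \eqref{eq:upper} means that a $20\times20$ matrix is invertible. We can try to make this matrix block triangular by moving some of the lines into a plane. The plane spans $10$ dimensions, and the quotient is the $10$-dimensional feature space of degree two. A line inside the plane contributes $4$ dimensions to the first block and none to the second. Any other line contributes $1$ and $3$. Since $3$ does not divide $10$, the blocks cannot be made square.

This is the first of two difficulties. The second is that the reduction must be repeated through every lower degree. If the ratio of subspace dimension to ambient dimension deteriorates at each repetition, the final range of $r/n$ will depend on $d$.

\subsection{Formulation}
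Let $H_d(u)$ be the space of complex homogeneous polynomials of degree $d$ in $u$ variables, and put
\[
D(u)=\dim H_d(u)=\binom{u+d-1}{d},\qquad E(u)=\dim H_{d-1}(u)=D(u)-D(u-1)=\frac{d\,D(u)}{u+d-1}.
\]
For $1\le u\le b$, comparing the factors of the binomial coefficients gives
\begin{equation}\label{eq:ratios}
\frac{D(u)}{D(b)}\le\Big(\frac{u+d}{b}\Big)^{d},\qquad
\Big(\frac ub\Big)^{d-1}\le\frac{E(u)}{E(b)}\le\Big(\frac{u+d}{b}\Big)^{d-1}.
\end{equation}

A \emph{piece} of \emph{width} $u$ is a subspace $W\subset H_d(u)$, and its \emph{size} is $\dim W$. It is \emph{full} if $W=H_d(u)$, and a full piece of width one is a \emph{point}. Pieces of size zero are discarded. A \emph{placement} $g$ of $W$ in $H_d(b)$, where $b\ge u$, substitutes linear forms in $\xi_1,\dots,\xi_b$ for the $u$ variables. A family of pieces $W_i$ is \emph{independent}, or \emph{spanning}, if the resulting map $\bigoplus W_i\to H_d(b)$ is injective, or surjective, for some placements. It then has this property for generic placements, that is, on a nonempty Zariski open set, and this set has real points. The family is \emph{square} if its total size is $D(b)$, and \emph{exact} if it is square and independent.

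Up to nonzero scalings of its entries, $\phi_d(\bm x)$ is the coefficient vector of $(x_1\xi_1+\dots+x_n\xi_n+\xi_{n+1})^d$. The span of $\phi_d(\mathcal{A}_i)$ is therefore a placed full piece of width $r_i+1$. Equality in \eqref{eq:upper} says that these pieces are independent or spanning in $H_d(n+1)$.

We use two standard facts. First, a square family is exact if linear combinations of its placed elements converge to a basis of $H_d(b)$ as the placements and coefficients vary. Second, $H_d(b)$ is an irreducible representation of $GL_b$. In particular, a generically placed piece is never contained in a given proper subspace.

To \emph{cut} a piece $W$ at one of its variables $x$ is to form its \emph{trace} $\{f\in W:\partial f/\partial x=0\}$, which has degree $d$ and width $u-1$, and its \emph{residual} $\partial W/\partial x$, which has degree $d-1$ and width $u$. Their sizes add up to the size of $W$. A full piece has full trace and full residual, and the latter has size $E(u)$.

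\begin{lemma}\label{lem:cut}
Let $d\ge2$. Cut some pieces of a square family in $H_d(b)$, and suppose that the cut pieces that are not full have total width less than $b$. If the residuals are exact in $H_{d-1}(b)$, and the traces together with the uncut pieces are exact in $H_d(b-1)$, then the family is exact.
\end{lemma}
\begin{proof}
Consider the affine space of placements in which each cut variable goes to $\xi_b$ plus a form in $\xi_1,\dots,\xi_{b-1}$, and every other variable goes to a form in $\xi_1,\dots,\xi_{b-1}$. The map $\partial/\partial\xi_b:H_d(b)\to H_{d-1}(b)$ has kernel $H_d(b-1)$. It kills the uncut pieces and sends each cut piece to its placed residual. The matrix of the family is thus block triangular, and it suffices that each diagonal block be invertible somewhere on this affine space. For the traces this is the hypothesis.

For the residuals, fix an allowed placement of the non-full cut pieces that sends all their variables to linearly independent forms. A generic placement of these pieces differs from this one by an element of $GL_b$. Hence the block is invertible for generic placements of the full pieces. The image of a full piece depends only on the span of the substituted forms, and a generic span has a basis of the allowed kind.
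\end{proof}

\subsection{Rank properties}
Our main result is proved in Sections~\ref{sec:small} and~\ref{sec:alg}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. For all $n,d,k\ge1$ and all integers $0\le r_1,\dots,r_k\le cn$, generic affine subspaces of $\mathbb{R}^n$ of these dimensions satisfy
\[
R=\min\Big\{\sum_{i=1}^k\binom{r_i+d}{d},\ \binom{n+d}{d}\Big\}.
\]
The same formula gives the Hilbert function of generic linear subspaces of these dimensions in complex projective $n$-space.
\end{theorem}

The constant must be less than $1/2$. Two generic subspaces of dimension $r\ge1$ in $\mathbb{R}^{2r}$ meet, so for $d=2$ they have $R<2\binom{r+2}{2}\le N$. For large subspaces the following estimate still applies. Its proof is a standard averaging argument.

\begin{prop}\label{prop:order}
For all $n,d,k\ge1$, generic affine subspaces of any dimensions satisfy
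\[
R\ge N\Big(1-\prod_{i=1}^k\big(1-B_i/N\big)\Big)\ge(1-1/e)\min\{B_1+\dots+B_k,\,N\}.
\]
The factor $1-1/e$ cannot be increased.
\end{prop}
\begin{proof}
Give $H_d(n+1)$ an inner product invariant under the unitary group, which acts irreducibly. Let $S$ be a subspace of codimension $a$, let $W$ be a placed piece of dimension $B$, and write $\Pi$ for orthogonal projections. By Schur's lemma the average of $\Pi_{\gamma W}$ over unitary $\gamma$ is $(B/N)I$. So for some $\gamma$,
\[
\dim(S+\gamma W)-\dim S=\operatorname{rank}(\Pi_{S^\perp}\Pi_{\gamma W})\ge\operatorname{tr}(\Pi_{S^\perp}\Pi_{\gamma W})\ge aB/N.
\]
Adding the pieces one at a time proves the first inequality. The second follows from $1-t\le e^{-t}$ and the concavity of $1-e^{-t}$.

For sharpness take $k$ hyperplanes and $d=nk$. A polynomial vanishes on their union exactly when it is divisible by the product of their equations, so $R=N-\binom{n+d-k}{n}$. As $k\to\infty$ we have $\sum B_i/N=k/(k+1)\to1$ and $R/N\to1-(1-1/n)^n$. Now let $n\to\infty$.
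\end{proof}

\subsection{Sampling rate}
Suppose that $m\le n$ entries of each column are observed, and put $M=\binom{m+d}{d}$. The necessity of having enough observed monomials was argued heuristically in \cite{vmc}, and proved for a related method in \cite{ladmc}. Theorem~\ref{thm:main} evaluates the rank that enters this condition.

\begin{cor}\label{cor:samp}
Take $k$ generic affine subspaces of dimension $r\ge1$, and let $B=\binom{r+d}{d}$.
\begin{enumerate}
\item[(a)] If $r\le cm$, the projection of their union onto any $m$ coordinates satisfies exactly $\max\{M-kB,0\}$ linearly independent equations of degree at most $d$.
\item[(b)] Suppose $r\le cn$, $kB\le N$, and the columns of $\bm X$ lie on the union and include $B$ generic points of each subspace. If $\bm X$ minimizes $\operatorname{rank}\phi_d$ among the completions of its observed entries, then $M\ge kB$, and so $m\ge k^{1/d}r$.
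\end{enumerate}
\end{cor}
\begin{proof}
The projected subspaces are generic in $\mathbb{R}^m$, which gives (a). For (b), a generic $m$-dimensional subspace of $\mathbb{R}^n$ projects onto every set of $m$ coordinates. Completing all columns inside it gives lifted rank at most $M$, while $\operatorname{rank}\phi_d(\bm X)=kB$. Finally, $M\ge kB$ forces $m\ge r$, and then $M/B\le(m/r)^d$.
\end{proof}

\section{Case Study: Many small pieces}\label{sec:small}
We first treat families with a large supply of small pieces. This case will end the induction. Throughout this section $d\ge2$, and the pieces of a family in $H_d(b)$ are divided into \emph{small} and \emph{large} ones.

\begin{lemma}\label{lem:slack}
Suppose that the small pieces have size at most $\beta$, that all pieces have size at most $\beta'\ge\beta$, and that the large pieces are independent with total size at most $D(b)-\beta\beta'$. Then the family is independent if its total size is at most $D(b)-\beta\beta'$, and spanning if its total size is at least $D(b)+\beta^2\beta'$.
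\end{lemma}
\begin{proof}
Suppose the family is not independent. Since the large pieces are, some small piece $W_0$ meets the sum of the other pieces nontrivially under generic placements. Add separately placed copies of these other pieces, one at a time, as long as some copy increases the generic dimension of this intersection. At most $\beta-1$ copies are added. Let $S(g)$ be the sum of the resulting pieces other than $W_0$ under placements $g=(g_i)$, and put $K(g)=g_0W_0\cap S(g)$.

A further copy of the $i$th piece, placed by a generic $g_i'$, does not enlarge $K(g)$. By symmetry between $g_i$ and $g_i'$, replacing $g_i$ by $g_i'$ leaves $K(g)$ unchanged. Replacing all placements in turn gives $K(g)=K(g')$ for generic $g_0,g,g'$. Fix $g_0$, $g$ and $0\ne f\in K(g)$, and then fix a generic $g'$. For generic $\gamma\in GL_b$ we have $f\in S(\gamma g')$, that is, $\gamma^{-1}f\in S(g')$. Irreducibility gives $S(g')=H_d(b)$. The original total size thus exceeds $D(b)-\beta\beta'$, which proves the first claim.

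For the second, start with the large pieces and add small ones as long as the total size stays at most $D(b)-\beta\beta'$. This subfamily is independent, and its span has codimension less than $\beta\beta'+\beta$. At least $\beta\beta'+\beta'$ pieces remain, and each one lowers the codimension until it is zero.
\end{proof}

The next result closes the gap between the two bounds. We use Rado's theorem \cite{rado}: subspaces $L_1,\dots,L_p$ contain linearly independent vectors $v_j\in L_j$ if and only if $\dim\sum_{j\in I}L_j\ge|I|$ for every set $I$ of indices.

\begin{prop}\label{prop:small}
Consider a square family in $H_d(b)$. Suppose that the small pieces have size at most $\beta$ and width at most $(b-1)/2$, that all pieces have size at most $\beta'\ge\beta$, and that the large pieces are independent. If there are at least $400\beta^2\beta'$ small pieces, then the family is exact.
\end{prop}
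\begin{proof}
We may assume that each small piece contains the $d$th power of its first variable. Indeed, choose its variables so that one of its elements has a nonzero $x_1^d$ coefficient, substitute $x_1/t$ for $x_1$, and replace the piece by its limit as $t\to0$.

Put $\tau=64\beta^2\beta'$ and choose $3\tau$ disjoint pairs of small pieces. Glue each pair by identifying the two first variables and taking the sum. This lowers the total size by one for each pair. Call the resulting family $\mathcal{G}$. We may \emph{enlarge} a glued piece by one or two monomials $x_1^{d-1}z$, each with a new variable $z$. Even then it has size at most $4\beta$ and width at most $b$. Lemma~\ref{lem:slack}, with $4\beta$ and $4\beta'$, applies to all these families. They are independent at total size at most $D(b)-\tau$ and spanning at total size at least $D(b)+\tau$.

Place $\mathcal{G}$ generically. Its span $S$ has codimension $3\tau$. Let $p_j$ be the image of the shared variable of the $j$th pair, and let $L_j$ be the image of $p_j^{d-1}H_1(b)$ in $H_d(b)/S$. If $|I|\le2\tau$, enlarge each glued piece in $I$ by one monomial. The result is independent, so $\dim\sum_{j\in I}L_j\ge|I|$. If $|I|>2\tau$, enlarge each by two monomials. The result is spanning, so $\dim\sum_{j\in I}L_j=3\tau\ge|I|$. By Rado's theorem there are linear forms $v_j$ such that the $p_j^{d-1}v_j$ form a basis modulo $S$.

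Now separate the pairs, placing the first variable of the second member of pair $j$ at $p_j+tv_j$. As $t\to0$ we recover $S$, together with the limits $((p_j+tv_j)^d-p_j^d)/t\to d\,p_j^{d-1}v_j$. Hence the original family is exact.
\end{proof}

\section{Algorithms}\label{sec:alg}
We now give a procedure that chooses which pieces to cut, so that Lemma~\ref{lem:cut} can be applied repeatedly until Proposition~\ref{prop:small} takes over. Its two components address the two difficulties of the toy example.

\subsection{Splitters}
A group of $d+2$ full pieces can be degenerated to a single piece whose residuals have adjustable sizes. We call this piece a \emph{splitter}.

\begin{lemma}\label{lem:split}
Let $d\ge2$, and take $d+2$ full pieces with widths in $[w,2w]$. For any integers $0\le a_\ell\le E(\ell)$, $1\le\ell\le w$, there is a piece $T$ of the same total size, spanned by monomials in variables $x_\ell,y_\ell,z_\ell,z'_\ell$ $(1\le\ell\le2w)$, with the following properties.
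\begin{enumerate}
\item[(a)] If a family becomes exact when the $d+2$ pieces are replaced by $T$, then it was exact.
\item[(b)] At most $(d+2)D(\ell)$ monomials of $T$ have all their indices at most $\ell$.
\item[(c)] For $\ell\le w$, exactly $a_\ell$ monomials of $T$ contain $z_\ell$. The choice of $a_\ell$ affects only monomials containing $z_\ell$ or $z'_\ell$, and these involve no index larger than $\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the pieces $i=0,\dots,d+1$ and put $\omega_i=(-1)^i\binom{d+1}{i}$, so that $\sum_i\omega_ii^h=0$ for $0\le h\le d$. By the Vandermonde determinant there are numbers $p_i,q_i$ with
\[
\sum_i\omega_ip_i\,i^h=\delta_{h,0},\qquad\sum_i\omega_iq_i\,i^h=\delta_{h,d-1}\qquad(0\le h\le d-1).
\]
Put $e_\ell=(d+1)^\ell$. Give a monomial $f$ with indices $\ell_1\ge\dots\ge\ell_d$ the weight $e(f)=e_{\ell_1}+\dots+e_{\ell_d}$. Distinct monomials have distinct weights. There are $E(\ell)$ monomials with $\ell_1=\ell$, so we can choose a non-integer $\tau_\ell$ such that exactly $a_\ell$ of them have weight above $\tau_\ell$. For $\ell>w$ put $\tau_\ell=1/2$. Let $L$ be large. For parameters $t,\eta>0$, send the $\ell$th variable of piece $i$ to
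\[
x_\ell+i\,t^{e_\ell}y_\ell+\eta\,t^{-L\ell}\big(p_iz_\ell+q_it^{e_\ell-\tau_\ell}z'_\ell\big).
\]
We let $\eta\to0$ and then $t\to0$, treating each monomial $f$ separately. Let $\nu$ be the number of pieces of width at least $\ell_1$, which are the pieces containing $f$.

At $\eta=0$ the image of $f$ from piece $i$ is $\sum_{h=0}^di^hF_h$, where $F_h$ does not depend on $i$. The term of $F_h$ of lowest order in $t$ is a nonzero multiple of
\[
f^{(h)}=x_{\ell_1}\cdots x_{\ell_{d-h}}\,y_{\ell_{d-h+1}}\cdots y_{\ell_d},
\]
and this order increases strictly with $h$. For each $h<\min\{\nu,d+1\}$, a linear combination of the $\nu$ images equals $F_h$ plus a combination of the $F_{h'}$ with $h'\ge\nu$. After rescaling, it converges to $f^{(h)}$.

If $\nu=d+2$, we also take the combination with coefficients $\omega_i/\eta$. By the choice of $\omega_i$, $p_i$ and $q_i$, its limit as $\eta\to0$ is
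\[
\sum_\ell t^{-L\ell}\Big(z_\ell\,(\partial_\ell f)(x)+t^{e(f)-\tau_\ell}\,z'_\ell\,(\partial_\ell f)(y)\Big).
\]
Since $L$ is large, the summand $\ell=\ell_1$ dominates as $t\to0$. The rescaled limit is $z_{\ell_1}x_{\ell_2}\cdots x_{\ell_d}$ if $e(f)>\tau_{\ell_1}$, and $z'_{\ell_1}y_{\ell_2}\cdots y_{\ell_d}$ otherwise.

Thus each $f$ produces $\nu$ monomials with largest index $\ell_1$, and all the monomials produced are distinct. Let $T$ be their span. Properties (b) and (c) follow from the construction. Composing the substitutions with a placement of $T$ proves (a).
\end{proof}

\subsection{Proportional cutting}
Write $(x)_j=x(x-1)\cdots(x-j+1)$. A \emph{pool} is a list of full pieces with widths $u_1\ge u_2\ge\cdots$. Its size and its \emph{moments} are
\[
P=\sum_iD(u_i),\qquad\mu_j=\frac1P\sum_iD(u_i)\,(u_i-1)_j\quad(j\ge1).
\]
Let $Q<P$ be a positive number, the \emph{capacity}, and put $\delta=Q/P$. Assume that
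\begin{equation}\label{eq:capacity}
E(u_1)\le Q\qquad\text{and}\qquad\delta\le\frac{d}{u_1+d-1}.
\end{equation}
Go through the list in order, and mark piece $i$ if the residuals of the pieces marked so far have total size less than $\delta(D(u_1)+\dots+D(u_i))$. Cut the longest initial segment $\mathcal{C}$ of the marked pieces whose residuals have total size at most $Q$. Note that $1\in\mathcal{C}$. We call $Q-\sum_{i\in\mathcal{C}}E(u_i)$ the \emph{gap}.

\begin{lemma}\label{lem:pool}
Let $P'$ and $\mu_j'$ be the size and moments of the pool after the pieces in $\mathcal{C}$ are replaced by their traces.
\begin{enumerate}
\item[(a)] The gap is less than $E(u_1)$. It is less than $E(h)$ if the pieces of width at most $h$ have total size at least $P\,E(u_1)/Q$.
\item[(b)] $\sum_{i\in\mathcal{C}\setminus\{1\}}E(u_i)(u_i-1)_j\le Q\mu_j$ for all $j\ge1$.
\item[(c)] $\mu_j'\le\mu_j\exp\big(-\frac jd\big(\frac P{P'}-1\big)\big)$ for all $j\ge1$.
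\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_i=D(u_1)+\dots+D(u_i)$. By \eqref{eq:capacity}, $E(u_i)\ge\delta D(u_i)$. Induction on $i$ shows that the marked pieces among the first $i$ have residuals of total size at least $\delta P_i$.

(a) If the gap is positive, there is a first marked piece $i$ outside $\mathcal{C}$, and the gap is less than $E(u_i)$. This piece was marked because $Q-\text{gap}<\delta P_i$. The pieces after it therefore have total size less than $E(u_1)/\delta$. Under the stated condition they cannot include all pieces of width at most $h$, so $u_i\le h$.

(b) Among the first $i$ pieces, the members of $\mathcal{C}$ other than the last such member have residuals of total size at most $\delta P_i$. This remains true if we omit piece $1$ instead, since its residual is the largest. The weights $(u_i-1)_j$ are nonnegative and nonincreasing in $i$, so summation by parts gives (b).

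(c) Put $\delta'=1-P'/P\le\delta$. The members of $\mathcal{C}$ among the first $i$ pieces have residuals of total size at least $\delta'P_i$, because that total is either at least $\delta P_i$ or equal to $\delta'P$. Summation by parts gives $\sum_{i\in\mathcal{C}}E(u_i)(u_i-1)_j\ge\delta'P\mu_j$. The identity
\[
D(u)(u-1)_j-D(u-1)(u-2)_j=\frac{d+j}{d}\,E(u)(u-1)_j
\]
now yields $P'\mu'_j\le P\mu_j\big(1-\delta'(d+j)/d\big)$. Dividing by $P'=(1-\delta')P$ gives $\mu'_j\le\mu_j\big(1-\frac jd(\frac P{P'}-1)\big)$, and (c) follows.
\end{proof}

Suppose that a pool is cut in this way once at each of the dimensions $b_0,b_0-1,\dots,b+1$, where $b\ge d$. Suppose also that its size at each dimension $i\in[b,b_0]$ is $\theta D(i)e^{\zeta_i}$, where $\theta$ is fixed and $|\zeta_i|\le\zeta$. At dimension $i$,
\[
\frac1d\Big(\frac P{P'}-1\Big)=\frac1d\Big(\Big(1+\frac d{i-1}\Big)e^{\zeta_i-\zeta_{i-1}}-1\Big)\ge\frac1{i-1}+\Big(\frac1d+\frac1{i-1}\Big)(\zeta_i-\zeta_{i-1}).
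\]
Sum over $b<i\le b_0$. The first terms add up to at least $\log(b_0/b)$. The coefficients in the second terms are monotone and lie in $[0,2/d]$, so by Abel's inequality these terms add up to at least $-4\zeta/d$. Hence
\begin{equation}\label{eq:decay}
\mu_j(b)\le\mu_j(b_0)\Big(e^{4\zeta/d}\,\frac b{b_0}\Big)^j\qquad(j\ge1).
\end{equation}
The error factor does not depend on the number of cuts.

\subsection{The cutting schedule}\label{sec:schedule}
Let $\Gamma=1500$, and put
\[
\varepsilon_d=(C_0\sigma)^{d-1},\qquad\alpha_d=\sigma^2\prod_{i=2}^d(1+C_1\varepsilon_i)^{-1}.
\]
Here $C_0$, then $C_1$, are large absolute constants, and $\sigma>0$ is a small absolute constant chosen last. In particular $\sigma^2/2\le\alpha_d\le\sigma^2$, and $d\varepsilon_d$ is as small as we wish, uniformly in $d\ge2$. Constants in $O(\cdot)$ are absolute and do not depend on $\sigma$ or $C_1$.

A square family in $H_d(b)$ is \emph{admissible} if $b\ge d/\sigma$ and it consists of
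\begin{itemize}
\item an arbitrary \emph{old} piece of width at most $2\Gamma\sigma b$,
\item an arbitrary \emph{new} piece of width at most $\Gamma\sigma b$, and
\item full \emph{regular} pieces whose widths $u_i$ satisfy
\begin{equation}\label{eq:adm}
\sum_iD(u_i)(u_i-1)_j\le D(b)\,(\alpha_db)^j\qquad\text{for all }j\ge1.
\end{equation}
\end{itemize}
The old and new pieces may be absent. Condition \eqref{eq:adm}, even with $2\sigma^2$ in place of $\alpha_d$, implies
\begin{equation}\label{eq:cap}
u_i\le3\sigma b.
\end{equation}
Indeed, if $u_i>d$, the case $j=d$ gives $(u_i-d)^{2d}\le(b+d)^d(2\sigma^2b)^d$, and so $u_i\le d+2\sigma b$.

\begin{prop}\label{prop:adm}
Every admissible family is exact.
\end{prop}
\begin{proof}
We use induction on $d$. For $d=1$ the placed pieces are generic subspaces of $\mathbb{C}^b$, so every square family is exact. Let $d\ge2$, write $\varepsilon=\varepsilon_d$, and take an admissible family in $H_d(b_0)$. We perform a step at each of the dimensions $b=b_0,b_0-1,\dots$. A step cuts pieces whose residuals have total size exactly $E(b)$ and form an admissible family of degree $d-1$. By induction and Lemma~\ref{lem:cut}, it then suffices to treat the family left in $H_d(b-1)$. All steps will have $b\ge d/\sigma$. By \eqref{eq:ratios}, we may choose $C_0$ so that any $50$ pieces of width at most $2\Gamma\sigma b$ have total size at most $\varepsilon D(b)/2$, and their residuals have total size at most $\varepsilon E(b)$.

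\medskip\noindent\emph{The old and new pieces.}
We cut the old piece at every step until it is gone, and then do the same with the new piece. The new piece waits at most $2\Gamma\sigma b_0\le b_0/2$ steps. Hence both always have width at most $2\Gamma\sigma b$.

\medskip\noindent\emph{Forming the pools and splitters.}
Take the narrowest regular pieces until their total size first reaches $D(b_0)/3$. They form the \emph{lower pool}. Let $w_0$ be their largest width. If $w_0<10d$, put $b_1=b_0$ and go directly to the second stage below.

Otherwise, there is some $w=2^iw_0$ for which at least $(d+2)G$ of the other regular pieces have width in $[w,2w)$, where $G=\lceil3b_0/w\rceil$. If there were none, then by \eqref{eq:ratios} and \eqref{eq:cap} those pieces would have total size at most
\[
\sum_{w=2^iw_0\le3\sigma b_0}4(d+2)\frac{b_0}{w}\Big(\frac{3w}{b_0}\Big)^dD(b_0)\le24(d+2)(9\sigma)^{d-1}D(b_0),
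\]
whereas their total size exceeds $D(b_0)/2$. Fix such a $w$, and note that $w\le3\sigma b_0$. Replace $(d+2)G$ of these pieces by $G$ splitters, whose parameters $a_\ell$ will be chosen below. The remaining regular pieces form the \emph{upper pool}. Put
\[
\lambda=\lambda(b)=wb/b_0\le3\sigma b.
\]
The \emph{first stage} consists of the steps at which $\lambda\ge10d$. Let $b_1$ be the first dimension at which $\lambda<10d$. Then $\lambda(b_1)\ge10d-1$, so $b_1\ge d/\sigma$.

\medskip\noindent\emph{Visiting the splitters.}
A \emph{visit} to a splitter at level $\ell$ lasts ten steps and cuts at most one variable per step. It cuts $z_\ell$ first, then $z'_\ell$, and then all remaining variables of index $2\ell-1$ or $2\ell$. Number the visits $v=0,1,\dots$. Visit $v$ goes to splitter $v\bmod G$ at level $w-\lfloor v/G\rfloor$. We start visits so that exactly $\lfloor tGw/b_0\rfloor$ have begun during the first $t$ steps. Since $3\le Gw/b_0<4$, each step starts three or four visits, and their levels exceed $\lambda-1$. At most $40$ visits are in progress at once, and they concern different splitters because $G\ge1/\sigma$.

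Before its visit at level $\ell$, a splitter has lost only variables $z_i,z'_i$ with $i>\ell$ and variables of index above $2\ell$. By Lemma~\ref{lem:split}(c), all monomials containing $z_\ell$ or $z'_\ell$ are still present, and the sizes of the earlier residuals do not depend on $a_\ell$. We may therefore choose $a_\ell$ when $z_\ell$ is cut, and this gives the residual any size we wish in $[0,E(\ell)]$. Formally, we compute the whole numerical schedule first, and then form the splitters with the resulting parameters.

After $t$ steps, at least $tGw/b_0-41$ visits are complete, so each splitter has had at least $tw/b_0-2$ complete visits. Its remaining indices are at most $2(\lambda+2)\le3\lambda$, and its width is at most $12\lambda$. As $G\le4b/\lambda$, Lemma~\ref{lem:split}(b) bounds the total size of the splitters by
\[
\frac{4b}{\lambda}(d+2)\Big(\frac{4\lambda}b\Big)^dD(b)\le16(d+2)(12\sigma)^{d-1}D(b)\le\varepsilon D(b)/2,
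\]
if $C_0$ is large enough. Thus the pieces outside the two pools always have total size at most $\varepsilon D(b)$.

\medskip\noindent\emph{One step.}
Let $\theta_+D(b_0)$ be the initial size of the upper pool, and let $\theta_-=1-\theta_+$. Both numbers are at least $1/6$. The step at dimension $b$ is as follows.
\begin{enumerate}
\item Make the scheduled cut of the old or new piece, and the cuts of the visits that began earlier.
\item Cut the upper pool, of current size $P_+$, with capacity $P_+-\theta_+D(b-1)$.
\item Cut the lower pool with capacity $E(b)$ minus the total size of the residuals produced so far.
\item Start the new visits, choosing their parameters $a_\ell$ to add up to the gap of the lower pool.
\end{enumerate}
The residuals then have total size $E(b)$. We check, by induction along the steps, that these instructions can be carried out.

By Lemma~\ref{lem:pool}(a), $P_+-\theta_+D(b)$ lies in $[0,2\varepsilon E(b)]$. The family is square, so this also determines the size of the lower pool up to $O(\varepsilon)D(b)$. The sizes and capacities of the pools are therefore
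\begin{equation}\label{eq:sizes}
P_\pm=(1+O(\varepsilon))\,\theta_\pm D(b),\qquad Q_\pm=(1+O(\varepsilon))\,\theta_\pm E(b).
\end{equation}
Applying \eqref{eq:decay} to each pool with $\zeta=O(\varepsilon)$, and using \eqref{eq:adm} at $b_0$, we obtain
\begin{equation}\label{eq:moments}
\theta_+\mu_j^+(b)+\theta_-\mu_j^-(b)\le\big((1+O(\varepsilon))\,\alpha_db\big)^j\qquad(j\ge1).
\end{equation}
Hence \eqref{eq:cap} holds for both pools at dimension $b$. Together with \eqref{eq:sizes}, this gives \eqref{eq:capacity}, so instructions 2 and 3 are valid.

For instruction 4, recall that the lower pool started with widths at most $w$. By \eqref{eq:decay}, $\mu_1^-(b)\le(1+\frac1{8d})\lambda$. By Markov's inequality, the pieces of width at most $h=\lfloor(1+\frac1{2d})\lambda\rfloor+1$ make up at least a fraction $1/(4d)$ of its size. This exceeds $E(u_1)/Q_-=O(\varepsilon)$, so the gap is less than $E(h)$ by Lemma~\ref{lem:pool}(a). Each new visit has level $\ell>\lambda-1$, and $\lambda\ge10d$, so $h\le(1+1/d)\ell$. By \eqref{eq:ratios}, $E(h)\le3E(\ell)$. Three visits can therefore fill the gap exactly.

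\medskip\noindent\emph{The residual family is admissible.}
Its old piece is the residual of the old or new piece that was cut. Its new piece is the direct sum, in disjoint variables, of the residuals of the splitters and of the widest piece of each pool. This has width at most $40\cdot12\lambda+6\sigma b\le\Gamma\sigma b$. The other residuals are full. By Lemma~\ref{lem:pool}(b), \eqref{eq:sizes} and \eqref{eq:moments}, they satisfy
\[
\sum_iE(u_i)(u_i-1)_j\le Q_+\mu_j^++Q_-\mu_j^-\le E(b)\big((1+O(\varepsilon))\alpha_db\big)^j\le E(b)(\alpha_{d-1}b)^j,
\]
by the choice of $C_1$. This is \eqref{eq:adm} in degree $d-1$. The non-full pieces that were cut have total width at most $3\Gamma\sigma b<b$, as Lemma~\ref{lem:cut} requires.

\medskip\noindent\emph{Second stage.}
It remains to show that the family $\mathcal{F}$ reached in $H_d(b_1)$ is exact. Call its splitters, and its regular pieces of width at most $120d$, small. Call all other pieces large. The splitters have width at most $12\lambda<120d$. The lower pool has size at least $D(b_1)/4$ and first moment at most $20d$, so by Markov's inequality the small pieces have total size at least $D(b_1)/5$. Put
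\[
\beta=D(120d)\le2^{121d},\qquad\beta'=D(\lfloor2\Gamma\sigma b_1\rfloor)\le\big((2\Gamma+1)\sigma\big)^dD(b_1).
\]
For small $\sigma$, the number of small pieces is at least $D(b_1)/(5\beta)\ge400\beta^2\beta'$. By Proposition~\ref{prop:small}, we only need to show that the large pieces are independent.

Replace each small piece of $\mathcal{F}$ by as many points as its size. It suffices to prove that this square family is exact. The replacement does not increase the left side of \eqref{eq:adm}, so by \eqref{eq:moments} that condition holds at $b_1$ with $(1+O(\varepsilon))\alpha_d$ in place of $\alpha_d$. Form a new lower pool from $\lfloor D(b_1)/5\rfloor$ of the points, and a new upper pool from all other points and regular pieces. Define $\theta_\pm$ afresh from their sizes at $b_1$; again both are at least $1/6$.

Now continue the steps without splitters, keeping the schedule of the old and new pieces, until the dimension is $b_2=\lceil d/\sigma\rceil$. The lower pool consists of points and has integer capacity, so its gap is zero and instruction 4 is not needed. Estimates \eqref{eq:sizes} and \eqref{eq:moments} hold as before, with one more factor $1+O(\varepsilon)$, which we allow for in $C_1$. So all residual families are again admissible.

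At dimension $b_2$, every piece has width at most $2\Gamma\sigma b_2\le6000d$, and hence size at most $\beta=2^{6001d}$. Also $D(b_2)\ge(b_2/d)^d\ge\sigma^{-d}\ge400\beta^4$. Proposition~\ref{prop:small}, with all pieces small and $\beta'=\beta$, shows that this last family is exact.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Put $c=\sigma^2/4$ and $b=n+1$. The result is immediate if $d=1$ or if all the subspaces are points, so assume $d\ge2$ and $cn\ge1$. Then all widths $r_i+1$ are at most $u=\lfloor\sigma^2b/2\rfloor$. If the total size is below $D(b)$, add points. If it is above, discard pieces and replace at most one piece by a subspace of itself. In either case we obtain a square family, and it suffices to prove that it is exact.

If $b\ge d/\sigma$, take the reduced piece, if there is one, as the new piece. The others satisfy \eqref{eq:adm} because their widths are at most $\alpha_db$. Proposition~\ref{prop:adm} applies.

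If $b<d/\sigma$, then $u\le d$. Put $h=\lfloor d/u\rfloor$ and $q=\lfloor2/\sigma^2\rfloor$, so that $b\ge qu$. Multiplying monomials of degree $h$ from $u$ disjoint groups of $q$ variables, and then multiplying by a fixed monomial of degree $d-uh$, shows that
\[
D(b)\ge\binom{q+h-1}{h}^u\ge\left(\frac q5\binom{h+4}{4}\right)^u\ge\Big(\frac{qh^4}{120}\Big)^u.
\]
On the other hand, $D(u)\le\binom{u+d}{u}\le(e(h+2))^u\le(9h)^u$. For small $\sigma$ this gives $D(b)\ge400D(u)^4$, and Proposition~\ref{prop:small} applies with all pieces small and $\beta=\beta'=D(u)$. \qed

\section{Discussion}
We have not optimized $c$. The value given by the proof is far too small to cover the dimensions used in the experiments of \cite{vmc}, where Proposition~\ref{prop:order} is the result that applies. The main cost is in Proposition~\ref{prop:small}, which needs the feature space to be much larger than the fourth power of the size of a small piece. Our argument does not settle the conjecture of \cite{ccg} for $cn<r<n/2$. Also, Corollary~\ref{cor:samp} gives only a necessary condition for completion, and we make no claim about recovery by any algorithm.

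\section{Conclusion}
For generic unions of subspaces of dimension at most $cn$, the rank bound of \cite{vmc} cannot be lowered even by one until it reaches the dimension of the feature space. This holds for every number of subspaces and every degree, and the restriction on the dimension is necessary up to a constant factor. For generic subspaces of any dimension, the bound \eqref{eq:upper} is within the sharp factor $1-1/e$ of the true rank, which proves the order-optimality observed in \cite{vmc}.

\end{document}
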